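\documentclass[twoside]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}

\title{Disaggregation of Long Memory Processes with Prescribed Covariance Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $w$ be nondecreasing with $w(t)/\log t\to\infty$. We prove that all lower semicontinuous spectral densities are obtained by aggregation of processes with covariances $O(e^{-w(|t|)})$ if and only if $\int_1^\infty w(t)t^{-2}dt<\infty$. Lower semicontinuity is necessary, and nothing else is assumed about the singularities. If $w(e^s)$ is convex and $t^{-b}w(t)$ is nonincreasing for some $b<1$, we give a necessary and sufficient condition, of Szeg\H{o} type, for the elementary processes to be chosen Wold regular as well. Both results hold in discrete and in continuous time. In discrete time we also determine all the aggregations of finite moving averages. For $w(e^s)$ convex, we show that Wold regular processes with the above decay produce no other aggregation exactly when $\int_1^\infty w(t)^2t^{-2}dt=\infty$.\\
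Keywords: Disaggregation; long memory; mixture; Wold regularity; quasi-analyticity.
\end{abstract}

\section{Introduction}

A stationary process has short memory (SM) if its covariance is absolutely summable, or integrable in continuous time, and long memory (LM) otherwise. Since the work of Granger \cite{Granger}, a standard explanation of LM is that the observed process is the sum of many SM components with random parameters.

Let $I=(-\pi,\pi]$ in discrete time and $I=\R$ in continuous time. A spectral density is a nonnegative integrable function $g$ on $I$, and its covariance is
$$\gamma_g(t)=\int_I e^{it\lambda}g(\lambda)d\lambda,\qquad t\in\mathbb{Z}\ \text{ or }\ t\in\R.$$
Take independent centered Gaussian elementary processes with spectral densities $g(\cdot,Y^i)$, where the $Y^i$ are i.i.d.\ with law $\mu$. Suppose that the mixture
\begin{equation}\label{mix}
f(\lambda)=\int g(\lambda,y)d\mu(y)
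\end{equation}
is integrable. Then the sum of $N$ of these processes, divided by $\sqrt N$, converges to a Gaussian process with spectral density $f$, called their aggregation, see \cite{DF,DF2}. For a class $\G$ of densities, $\M(\G)$ denotes the set of nonzero densities that satisfy \eqref{mix} a.e., with $g$ jointly measurable and $g(\cdot,y)\in\G$. The disaggregation problem asks for a description of $\M(\G)$.

Dacunha-Castelle and Ferm\'{\i}n \cite{DF} looked for disaggregations whose elementary covariances have the fastest possible decay. They proved that $f\in\M(\mathcal{C}^H)$, $1\le H\le\infty$, for $f$ in a class $T^H$. This class consists of the densities that are $\mathcal{C}^H$ outside a countable set $\Lambda$ with finitely many accumulation points, and whose derivatives obey an exponential bound near $\Lambda$. They also showed that the mixtures of continuous densities are the lower semicontinuous (l.s.c.) densities, and that analytic densities cannot replace $\mathcal{C}^\infty$ ones in their theorem. The later work that we know deals with parametric classes, mostly autoregressive, see \cite{CLP,DF2} and the survey \cite{LPPS}, which refers to \cite{DF} for the general problem.

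Our aim is to treat this problem for a prescribed decay $e^{-w(|t|)}$ of the elementary covariances, faster than every power. If $\int_1^\infty w(t)t^{-2}dt<\infty$, we show that every l.s.c.\ density can be disaggregated with this decay. So a process that has any SM disaggregation has one with covariances $O(\exp(-|t|/\log^2|t|))$. If the integral diverges, the statement fails already for the indicator of an interval. This is Theorem \ref{th1}, which contains the two theorems of \cite{DF}. Its proof combines a monotone smoothing with classical results of Ingham and Beurling.

The densities built in that proof may vanish on intervals, and the elementary processes are then deterministic. The harder question, raised in Remark 2 of \cite{DF}, is whether they can be chosen Wold regular, that is, as causal filters of a white noise. Theorem \ref{th2} gives a necessary and sufficient condition, under two shape hypotheses on $w$ that hold for $w(t)=t^\alpha$, $0<\alpha<1$. The condition is that of Szeg\H{o}, with $\log(1/f)$ replaced by an index defined through local polynomial minorants of $f$. Theorem \ref{th3} deduces from it a simpler criterion which, in discrete time, settles the question for all the classes $\mathcal{C}^H$.

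Finally we show that the mixtures of analytic densities are the l.s.c.\ densities that vanish nowhere to infinite order (Theorem \ref{th4}). In discrete time they are also the mixtures of finite moving averages, and for $w(e^s)$ convex we find exactly when the decay $e^{-w}$ yields nothing more (Theorem \ref{th5}). For the decay $\exp(-|t|^\alpha)$ this happens iff $\alpha\ge1$ with arbitrary elementary processes, and iff $\alpha\ge 1/2$ with regular ones.

The results on regular processes are related to the theory of boundary zeros of smooth holomorphic functions, due to Carleson \cite{Carleson} and, for Gevrey classes, to Hru\v{s}\v{c}\"ev \cite{Hruscev}. In our problem a majorant is given instead of a zero set, and the decay is imposed on the covariance instead of the coefficients of a power series. For power series the threshold of quasi-analyticity is a different one, the Carleson--Salinas--Korenblum condition, see \cite{Sodin}.

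\section{Necessary Conditions for Disaggregation}

We first fix some conventions. In discrete time, functions on $I$ and sets of singularities are extended to $\R$ by periodicity, and local properties refer to the extension. Unless one case is specified, statements hold both in discrete and in continuous time.

All our classes $\G$ are cones. Hence a nonzero integrable sum $\sum_{k\ge1}g_k$ of elements of $\G$ belongs to $\M(\G)$: take $\mu\{k\}=2^{-k}$ and $g(\cdot,k)=2^kg_k$. Densities need not be even. If $f$ is even, we get real elementary processes on replacing $g(\lambda,y)$ by $(g(\lambda,y)+g(-\lambda,y))/2$.

Let $\LL$ be the set of nonzero densities that are equal a.e.\ to an l.s.c.\ function with values in $[0,\infty]$. For $f\in\LL$ we work with the version
$$\lambda\mapsto\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{|x-\lambda|<r}f(x),$$
which is the largest l.s.c.\ version. With this choice, a continuous function that is at most $f$ a.e.\ on an open set is at most $f$ everywhere on that set. A nonzero density that is continuous at almost every point belongs to $\LL$.

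\begin{definition}
A rate is a nondecreasing function $w:[0,\infty)\to[0,\infty)$ such that $w(t)/\log t\to\infty$ as $t\to\infty$. We denote by $\G_w$ the class of spectral densities $g$ such that $|\gamma_g(t)|\le Ce^{-w(|t|)}$ for some $C=C(g)$ and all $t$. For integers $n\ge1$ we put
$$t_n=\inf\{t\ge1:\ w(t)\ge n\}.$$
\end{definition}

By Fourier inversion, the elements of $\G_w$ are $\mathcal{C}^\infty$ with bounded derivatives. So $\G_w$ is contained in the class $\mathbb{H}$ of densities that satisfy $|g(x)-g(x')|\le C|x-x'|^a$ on $\R$ for some $C$ and some $0<a\le1$. The elements of $\mathbb{H}$ are bounded.

By the theorems of Szeg\H{o}--Kolmogorov and Krein, a process with density $g$ is Wold regular iff
\begin{equation}\label{reg}
\int_I\log^+\frac1{g}\,d\sigma<\infty,\qquad\text{where } d\sigma(\lambda)=\frac{d\lambda}{1+\lambda^2}.
\end{equation}
We then call $g$ regular, and we write $\G^{\reg}$ for the set of regular elements of $\G$.

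\begin{lemma}\label{lem1}
(a) A nonzero mixture of continuous densities belongs to $\LL$.

(b) Let $\G=\G_w$ or $\G=\mathbb{H}$. If $f\in\M(\G)$, there is a nonzero $g\in\G$ with $g\le\min(f,1)$. If $f\in\M(\G^{\reg})$, then $g$ can be chosen regular.
\end{lemma}

\begin{proof}
Part (a) follows from Fatou's lemma, as in Lemma 1 of \cite{DF}.

For (b), let $Y_m$ be the set of $y$ such that $g(\cdot,y)$ is nonzero, is bounded by $m$, and satisfies the inequality that defines $\G$ with $C=m$ (and with $a=1/m$ if $\G=\mathbb{H}$). In the regular case we also require the integral \eqref{reg} of $g(\cdot,y)$ to be at most $m$. These sets are measurable, since the pointwise inequalities can be tested at countably many points. They cover $\{y: g(\cdot,y)\ne0\}$, so $\mu(Y_m)>0$ for some $m$.

The average $\bar g=\mu(Y_m)^{-1}\int_{Y_m}g(\cdot,y)d\mu(y)$ is a nonzero element of $\G$ bounded by $m$. In the regular case it satisfies \eqref{reg}, by Jensen's inequality for the convex function $x\mapsto\log^+(1/x)$. We take $g=\mu(Y_m)\bar g/m$.
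\end{proof}

Since SM densities are continuous, no disaggregation in SM processes is possible outside $\LL$.

\section{Disaggregation of LM Processes on $\G_w$ Class}

The elementary densities of \cite{DF} are products of $f$ with a kernel, so that their smoothness depends on that of $f$. We smooth the local minima of $f$ instead.

\begin{theorem}\label{th1}
Let $w$ be a rate. Then $\M(\G_w)=\LL$ iff
\begin{equation}\label{nqa}
\int_1^\infty\frac{w(t)}{t^2}dt<\infty .
\end{equation}
More precisely:

(a) Suppose that \eqref{nqa} holds, that $f\in\LL$, and that $\Lambda$ is a closed set of Lebesgue measure zero. Then $f=\sum_{k\ge1}g_k$ a.e., where each $g_k$ belongs to $\G_w$ and vanishes in a neighborhood of $\Lambda$.

(b) If \eqref{nqa} fails, every $f\in\M(\G_w)$ is strictly positive a.e.
\end{theorem}

\begin{proof}
Lemma \ref{lem1} gives $\M(\G_w)\subset\LL$, and $\LL$ contains the indicator of $(-1,1)$. So it is enough to prove (a) and (b).

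(a) We start with the classical construction of Ingham \cite{Ingham}. We have
$$\sum_{j\ge1}\frac1{t_j}=\int_1^\infty\#\{j: t_j<t\}\frac{dt}{t^2}\le\int_1^\infty\frac{w(t)}{t^2}dt<\infty.$$
Let $r_k=2^{-k}$ and choose $j_k$ with $e\sum_{j\ge j_k}1/t_j\le r_k$. Let $\rho_k$ be the law of $e\sum_{j\ge j_k}U_j/t_j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is carried by $[-r_k,r_k]$. For $|t|\ge1$, every $j\le w(|t|)$ has $t_j\le|t|$, so the characteristic function satisfies
$$|\widehat\rho_k(t)|\le\prod_{j\ge j_k}\min\Big(1,\frac{t_j}{e|t|}\Big)\le e^{j_k-w(|t|)}.$$
In particular $\rho_k$ has a smooth density.

Set $f=0$ on $\Lambda$, which gives another l.s.c.\ version of $f$. Put $m_r(\lambda)=\min_{|x-\lambda|\le r}f(x)$. This function is l.s.c.\ and at most $f$, hence integrable. By lower semicontinuity it increases to $f$ as $r\downarrow0$. Let $f_k=m_{3r_k}*\rho_k$. Its covariance is the product of a bounded function with $\widehat\rho_k$, so $f_k\in\G_w$. For $|z|\le r_k$ we have $m_{4r_k}(\lambda)\le m_{3r_k}(\lambda-z)\le m_{2r_k}(\lambda)$. Therefore
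$$m_{4r_k}\le f_k\le m_{2r_k}=m_{4r_{k+1}}\le f_{k+1}.$$
So $f_k$ increases to $f$, and $f_k$ vanishes within distance $2r_k$ of $\Lambda$. We take $g_k=f_k-f_{k-1}$, with $f_0=0$.

(b) We use the following theorem of Beurling, see \cite[Ch.~VII]{Koosis}. Let $\tau$ be a nonzero finite complex measure on $\R$ with $\int_1^\infty x^{-2}\log|\tau|([x,\infty))\,dx=-\infty$. Then the Fourier transform of $\tau$ cannot vanish on a set of positive Lebesgue measure.

Let $g\le f$ be given by Lemma \ref{lem1}. Take $d\tau=\gamma_g(t)dt$ in continuous time and $\tau=\sum_t\gamma_g(t)\delta_t$ in discrete time. Since $e^{-w/2}$ is integrable and summable, $|\tau|([x,\infty))\le Ce^{-w(x)/2}$ for $x\ge1$, and the theorem applies. The Fourier transform of $\tau$ is $2\pi g$. Hence $f\ge g>0$ a.e.
\end{proof}

\begin{remark}
A nonzero density of the class $T^H$ is continuous outside a countable closed set, so it belongs to $\LL$. Part (a), applied with the closure of its singular set, gives $\mathcal{C}^\infty$ elementary densities that vanish on this set with all their derivatives. This contains Theorems 1 and 2 of \cite{DF} for every $H$.
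\end{remark}

\noindent\textbf{Example 1.} In discrete time let $f(\lambda)=\sum_j2^{-j}|\sin((\lambda-\lambda_j)/2)|^{-1/2}$, where $\{\lambda_j\}$ is dense in $I$. This density is l.s.c.\ and essentially unbounded on every interval. It is a mixture of densities with covariances $O(\exp(-|t|/\log^\kappa|t|))$, for any given $\kappa>1$. The same is true of the indicator of $(-1,1)$, and for this indicator $\kappa=1$ is impossible.

\section{Disaggregation on Wold Regular Densities}

We consider the following two hypotheses on a rate $w$:
\begin{itemize}
\item[(C)] the function $s\mapsto w(e^s)$ is convex on $\R$;
\item[(P)] for some $0<b<1$, the function $t^{-b}w(t)$ is nonincreasing on $(0,\infty)$.
\end{itemize}
If they hold only for $t\ge t^*$, we can replace $w(t)$ by $w(\max(t,t^*))$ without changing $\G_w$. So they cover $t^\alpha\log^\kappa t$ for $0<\alpha<1$ and $\kappa\in\R$, and also $\log^\kappa t$ for $\kappa>1$.

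Under (P), $w$ is continuous on $(0,\infty)$. For $n>w(1)$ we then have $w(t_n)=n$, and the numbers
$$d_n=n/t_n$$
decrease to $0$. We fix an integer $n_0>w(1)$ such that $d_n\le1$ and $t_n\le e^n$ for all $n\ge n_0$.

\begin{definition}\label{defnu}
Let $w$ satisfy (P) and let $f$ be a density. The index $\nu_f(\lambda)$ is the least integer $n\ge n_0$ for which there is a real algebraic polynomial $P$ of degree at most $n$ with
$$|P|\le\min(f,1)\ \text{ a.e.\ on }[\lambda-d_n,\lambda+d_n],\qquad |P(\lambda)|\ge e^{-n}.$$
If there is no such $n$, then $\nu_f(\lambda)=\infty$.
\end{definition}

Bounded sets of polynomials of degree at most $n$ are relatively compact. So the sets $\{\nu_f\le n\}$ are closed, and $\nu_f$ is measurable. For $f\in\LL$ we have $\nu_f\ge\log^+(1/f)$, and the next condition is thus a strengthening of \eqref{reg}.

\begin{theorem}\label{th2}
Let $w$ be a rate that satisfies (C) and (P). Then $f\in\M(\G_w^{\reg})$ iff $f\in\LL$ and
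\begin{equation}\label{crit}
\int_I\nu_f\,d\sigma<\infty .
\end{equation}
\end{theorem}

The proof needs three lemmas. The first is a standard passage from Fourier decay to bounds on derivatives.

\begin{lemma}\label{lem2}
Let $w$ satisfy (C) and let $g\in\G_w$. For every large enough $t$ there is an integer $k=k(t)\ge1$ such that $\|g^{(k)}\|_\infty\le t^ke^{-w(t)/2}$. In particular,
\begin{equation}\label{taylor}
\|g^{(k)}\|_\infty\frac{d^k}{k!}\le e^{td-w(t)/2}\qquad\text{for all } d>0.
\end{equation}
If (P) also holds, then $k\le w(t)$.
\end{lemma}

\begin{proof}
Let $p$ be the right derivative of $s\mapsto w(e^s)$ at $s=\log t$. It tends to infinity with $t$, and under (P) it is at most $bw(t)$. By convexity, $e^{-w(u)}\le e^{-w(t)}(t/u)^p$ for all $u>0$.

Take $k=\lfloor p\rfloor-2$. Then $|u|^k|\gamma_g(u)|\le Ct^pe^{-w(t)}\min(1,u^{-2})$, with $C$ independent of $t$; for $|u|<1$ we use the preceding inequality at $u=1$. Fourier inversion gives $\|g^{(k)}\|_\infty\le C't^{k+3}e^{-w(t)}$. Finally $C't^3\le e^{w(t)/2}$ for large $t$.
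\end{proof}

The second lemma turns an approximation bound into an exact minorant, with no information on the zeros of $g$. The use of Helly's theorem in polynomial approximation is classical, see \cite{RS}.

\begin{lemma}\label{lem3}
Let $g$ be a real $\mathcal{C}^k$ function on $J=[\lambda-d,\lambda+d]$, with $k\ge1$. Suppose that $\sup_J|g^{(k)}|\,d^k/k!\le\varepsilon<|g(\lambda)|$. Then there is a real polynomial $P$ of degree less than $k$ such that $|P|\le|g|$ on $J$ and $P(\lambda)=|g(\lambda)|-\varepsilon$.
\end{lemma}

\begin{proof}
Put $\eta=|g(\lambda)|-\varepsilon$. The real polynomials of degree less than $k$ with $P(\lambda)=\eta$ form an affine space of dimension $k-1$. In this space consider the closed convex sets $K_x=\{P:|P(x)|\le|g(x)|\}$, $x\in J$.

Let $x_1,\dots,x_k$ be distinct points of $J$, and let $L$ be the Lagrange interpolant of $g$ at these points. The remainder formula gives
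$$|g(\lambda)-L(\lambda)|\le\frac{\sup_J|g^{(k)}|}{k!}\prod_{i=1}^k|\lambda-x_i|\le\varepsilon.$$
Hence $|L(\lambda)|\ge\eta$, and $\eta L/L(\lambda)$ belongs to $K_{x_1}\cap\dots\cap K_{x_k}$. This intersection is compact, because the values at the $x_i$ determine $P$. By Helly's theorem every finite subfamily of the $K_x$ has a common point. By compactness the whole family has one.
\end{proof}

The third lemma uses cutoffs of Ehrenpreis type, adapted to the degree, see \cite[Ch.~1]{Hormander}.

\begin{lemma}\label{lem4}
Let $0<b<1$. There are a constant $K>0$ and smooth functions $0\le\chi_n\le1$, $n\ge1$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$, with the following property. If $Q$ is a polynomial of degree at most $2n$ and $|Q|\le1$ on $[-1,1]$, then
$$\Big|\int Q(x)\chi_n(x)e^{i\xi x}dx\Big|\le\exp\big(Kn-n(|\xi|/n)^b\big),\qquad\xi\in\R.$$
\end{lemma}

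\begin{proof}
Fix $1<s<1/b$. Put $c=(s-1)/(8s)$ and $a_j=(c/n)\min(1,(n/j)^s)$, so that $\sum_{j\ge1}a_j\le cs/(s-1)=1/8$. Let $\chi_n$ be the convolution of the indicator of $[-\frac38,\frac38]$ with the law of $\sum_ja_jU_j$. It takes the required values. The derivative of the density of $a_jU_j$ is a measure of total variation $1/a_j$, and so $|\chi_n^{(j)}|\le(a_1\cdots a_j)^{-1}$.

Bernstein's bound $|Q(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^{2n}$ gives $|Q|\le25^n$ on the disc $|z|\le2$. By Cauchy's estimate, $|Q^{(j)}|\le25^nj!$ on $[-1,1]$.

Let $k\ge n$. The $a_j$ are nonincreasing and $1/a_k\ge k$, so Leibniz's rule gives $|(Q\chi_n)^{(k)}|\le25^n(2/a_k)^k$. Put $u=|\xi|/n$. For $u>0$, integrating by parts $k$ times bounds the integral of the statement by
$$25^n\Big(\frac2{a_k|\xi|}\Big)^k=25^n\Big(\frac{2(k/n)^s}{cu}\Big)^k.$$
Now choose $k=\lfloor n(cu/(2e))^{1/s}\rfloor$. If $k\ge n$, we obtain the bound $25^ne^{-k}$. If $k<n$, the same bound holds because the integral is at most $1$. Since $1/s>b$, we have $k\ge nu^b-K'n$ for a constant $K'$ independent of $n$ and $u$.
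\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Necessity.} By Lemma \ref{lem1}, $f\in\LL$ and there is a regular $g\in\G_w$ with $g\le\min(f,1)$. Define $\theta\in(0,1)$ by $\theta^b=4\theta$. For $n$ at least some $n_1\ge n_0$, we can apply Lemma \ref{lem2} with $t=\theta t_n$. By (P), $4\theta n\le w(t)\le n$. Also $td_n=\theta n$. So there is $k\le n$ with
$$\|g^{(k)}\|_\infty\frac{d_n^k}{k!}\le e^{-\theta n}.$$
Suppose that $g(\lambda)\ge2e^{-\theta n}$. Lemma \ref{lem3} then gives a polynomial of degree less than $n$ with $|P|\le g$ on $[\lambda-d_n,\lambda+d_n]$ and $P(\lambda)\ge e^{-\theta n}\ge e^{-n}$. Therefore
$$\nu_f\le n_1+1+\theta^{-1}\log(2/g),$$
and \eqref{crit} follows from the regularity of $g$.

\emph{Sufficiency.} We first build a regular $g\in\G_w$ with $g\le f$. For $n\ge n_0$ put
$$\delta_n=\frac{e^{-n}}{4nt_n},\qquad\text{so that}\qquad \frac{e^{-3n}}4\le\delta_n\le\frac{d_n}4.$$
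Let $X_n$ be a maximal $\delta_n$-separated subset of $\{\lambda\in I:\nu_f(\lambda)=n\}$. For $x\in X_n$ let $P_{n,x}$ be a polynomial given by Definition \ref{defnu} at $x$, and put
$$h_{n,x}(\lambda)=P_{n,x}(\lambda)^2\,\chi_n\Big(\frac{\lambda-x}{d_n}\Big).$$
The support of this function has length at most $1$. In discrete time we periodize it; its covariance is then the restriction of its Fourier transform to $\mathbb{Z}$. In both cases $0\le h_{n,x}\le\min(f,1)$.

Monotonicity and (P) give $w(t)\le n+n(t/t_n)^b$ for all $t\ge0$. So Lemma \ref{lem4}, applied to $Q(z)=P_{n,x}(x+d_nz)^2$ and $\xi=td_n$, gives
\begin{equation}\label{hup}
|\gamma_{h_{n,x}}(t)|\le e^{(K+1)n-w(|t|)}.
\end{equation}
By Markov's inequality for polynomials, $|P_{n,x}'|\le n^2/d_n=nt_n$ on $[x-d_n,x+d_n]$. Hence
\begin{equation}\label{hlow}
h_{n,x}(\lambda)\ge e^{-2n}/4\qquad\text{for }|\lambda-x|\le\delta_n.
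\end{equation}

A unit interval contains at most $2/\delta_n$ points of $X_n$. So $\delta_n\sum_{x\in X_n}(1+x^2)^{-1}$ is bounded by an absolute constant. Define
$$g=c\sum_{n\ge n_0}e^{-(K+2)n}\,\delta_n\sum_{x\in X_n}\frac{h_{n,x}}{1+x^2},$$
with $c>0$ so small that the coefficients of the $h_{n,x}$ add up to at most $1$. Then $g\le f$, and $g\in\G_w$ by \eqref{hup}. If $\lambda\in I$ and $\nu_f(\lambda)=n$, some $x\in X_n$ lies within $\delta_n$ of $\lambda$. By \eqref{hlow} there is then a constant $c'>0$ such that
$$g(\lambda)\ge\frac{c'}{1+\lambda^2}\,e^{-(K+7)\nu_f(\lambda)},\qquad\lambda\in I.$$
By \eqref{crit}, $g$ is regular.

The density $f-g$ is zero or belongs to $\LL$, and (P) implies \eqref{nqa}. By Theorem \ref{th1}, $f-g=\sum_kg_k$ with $g_k\in\G_w$. Then $f=\sum_{k\ge1}(g_k+2^{-k}g)$, and every term belongs to $\G_w^{\reg}$.
\end{proof}

The next example shows that the best decay depends on the oscillation of $f$, even when $f$ is regular and has a single pole.

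\medskip
\noindent\textbf{Example 2.} In discrete time let $f(\lambda)=|\lambda|^{-q}\sin^2(|\lambda|^{-r})$, with $0<q<1$ and $r\ge1$. This is a regular LM density in $\LL$. Let $w(t)=t^\alpha$ with $0<\alpha<1$, so that $t_n=n^{1/\alpha}$. We claim that
$$f\in\M(\G_w^{\reg})\iff\alpha<\frac1{1+r}.$$
Since $f$ is bounded below on $1\le|\lambda|\le\pi$, the index $\nu_f$ is bounded on $2\le|\lambda|\le\pi$. By symmetry it is enough to consider $0<\lambda\le2$. Put $S(x)=\sin(x^{-r})$.

Suppose that $\nu_f(\lambda)=n$. The polynomial $P$ vanishes at every positive zero of $S$ in $[\lambda-d_n,\lambda]$, so there are at most $n$ such zeros. This forces $d_n<\lambda$ and $d_n\lambda^{-1-r}/\pi-1\le n$. Hence $t_n\ge\lambda^{-1-r}/(2\pi)$, that is, $\nu_f(\lambda)\ge c\lambda^{-\alpha(1+r)}$. So \eqref{crit} fails if $\alpha(1+r)\ge1$.

Now let $\alpha(1+r)<1$. Take $n\ge n_0$ such that $t_n\ge B\lambda^{-1-r}$ and $|S(\lambda)|\ge3e^{-n/2}$, where $B$ is a large constant. Since $(1+r)(1-\alpha)>1$, we have $d_n=t_n^{\alpha-1}\le\lambda/22$. On the disc $|z-\lambda|\le11d_n$,
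$$|\mathrm{Im}\,z^{-r}|\le11rd_n(\lambda/2)^{-1-r}\le n/10 .$$
For $k=\lceil n/2\rceil$, Cauchy's estimate gives $|S^{(k)}|d_n^k/k!\le10^{-k}e^{n/10}\le e^{-n}$ on $[\lambda-d_n,\lambda+d_n]$. Lemma \ref{lem3} yields $P$ of degree less than $n/2$ with $|P|\le|S|$ on this interval and $P(\lambda)\ge2e^{-n/2}$. The polynomial $P^2/4$ shows that $\nu_f(\lambda)\le n$. Thus
$$\nu_f(\lambda)\le C\big(\lambda^{-\alpha(1+r)}+\log(1/|S(\lambda)|)\big),$$
which is integrable on $(0,2]$.

\medskip
If the rate is not prescribed, constant polynomials suffice. For $f\in\LL$ let
$$f_*(\lambda)=\inf_{x\in\R}\big(f(x)+|x-\lambda|\big)$$
be the largest $1$-Lipschitz minorant of $f$.

\begin{theorem}\label{th3}
For $f\in\LL$ the following are equivalent:

(i) $f\in\M(\mathbb{H}^{\reg})$;

(ii) $\int_I\log^+(1/f_*)\,d\sigma<\infty$;

(iii) $f\in\M(\G_w^{\reg})$ for some rate $w$.

\noindent In discrete time, for each $1\le H\le\infty$, they hold iff $f$ is a mixture of regular $\mathcal{C}^H$ densities.
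\end{theorem}

\begin{proof}
Since $\G_w\subset\mathbb{H}$, (iii) implies (i). The last assertion will follow from the inclusions $\G_w\subset\mathcal{C}^H\subset\mathbb{H}$, valid in discrete time.

Assume (i). After multiplication by a small constant, Lemma \ref{lem1} gives a regular $g\le\min(f,1)$ with $|g(x)-g(\lambda)|\le|x-\lambda|^a$. For any $x$, either $|x-\lambda|^a>g(\lambda)/2$ or $f(x)\ge g(\lambda)/2$. So $f_*\ge(g/2)^{1/a}$, which gives (ii).

Assume (ii), so that $v=2\log^+(4/f_*)$ is $\sigma$-integrable on $I$. Choose $s_j\ge0$ with $s_{j+1}\ge s_j+2$ and $\int_I(v-s_j)^+d\sigma\le2^{-j}$. Put
$$w(t)=2+\sum_{j\ge1}(\log t-s_j)^+ .$$
This is a rate that satisfies (C), and $w(e^v)$ is $\sigma$-integrable. If exactly $N$ of the $s_j$ are at most $s$, then $w(e^s)$ has right derivative $N$ at $s$, and $w(e^s)\ge2N$. So (P) holds with $b=1/2$. As $w(1)=2$, this gives $d_n\le2t_n^{-1/2}$.

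Fix $\lambda$ with $v=v(\lambda)$ finite, and let $n\ge n_0+v+w(e^v)$. Then $t_n>e^v$, so $d_n\le f_*(\lambda)/2$. Also $e^{-n}\le f_*(\lambda)/4$. On $[\lambda-d_n,\lambda+d_n]$ we therefore have $f\ge f_*(\lambda)-d_n\ge e^{-n}$. The constant polynomial $e^{-n}$ shows that $\nu_f\le n_0+1+v+w(e^v)$. Theorem \ref{th2} now gives (iii).
\end{proof}

When $f$ is the distance to a closed subset of the circle, (ii) is the condition of Carleson \cite{Carleson}. It can fail inside the class $T^\infty$.

\medskip
\noindent\textbf{Example 3.} In discrete time let $\lambda_j=1/\log j$ and $\ell_j=\lambda_j-\lambda_{j+1}\sim1/(j\log^2j)$. We keep only indices $j\ge j_0$, where $j_0\ge3$ is so large that $e^{-j}<\ell_j$ for all of them. Let $f=e^{-j}$ on $[\lambda_j-e^{-j},\lambda_j]$, and $f=1$ elsewhere. This density belongs to $T^\infty$, and it is regular because $\sum je^{-j}<\infty$. But $f_*\le2\ell_j$ on $[\lambda_{j+1},\lambda_j]$, and $\sum\ell_j\log(1/\ell_j)=\infty$. So $f$ is not a mixture of regular H\"older densities.

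\begin{remark}
It is stated without proof in Remark 2 of \cite{DF} that a regular $f$ admits regular elementary processes. Example 3 shows that this does not hold on the whole of $T^H$ with $\mathcal{C}^H$ elementary densities, whatever the construction. Condition (ii) is the exact hypothesis that is needed.
\end{remark}

\section{Analytic Densities and Moving Averages}

Let $\mathcal{A}$ be the class of real analytic densities. In discrete time, let $\mathbb{MA}$ be the class of nonnegative trigonometric polynomials. They are the densities of the moving averages of any finite order.

\begin{definition}
We say that $f\in\LL_0$ if $f\in\LL$ and for every $\lambda_0\in\R$ there is an integer $m\ge1$ such that
\begin{equation}\label{order}
f(\lambda)\ge|\lambda-\lambda_0|^m\qquad\text{for }|\lambda-\lambda_0|<1/m.
\end{equation}
\end{definition}

We call a zero of a $\mathcal{C}^\infty$ function flat if all the derivatives vanish there. It was observed in \cite{DF} that flat zeros obstruct analytic disaggregation. We use the following form of this obstruction.

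\begin{lemma}\label{lem5}
Let $\G$ be a class of $\mathcal{C}^\infty$ densities whose nonzero elements have no flat zero. Then $\M(\G)\subset\LL_0$.
\end{lemma}

\begin{proof}
Let $f\in\M(\G)$, so that $f\in\LL$, and fix $\lambda_0$. By Taylor's formula each nonzero $g(\cdot,y)$ satisfies \eqref{order} for some $m$. One value of $m$ works for a set of $y$ of measure $c>0$. Then $f(\lambda)\ge c|\lambda-\lambda_0|^m$ near $\lambda_0$, and a larger $m$ absorbs the constant.
\end{proof}

\begin{theorem}\label{th4}
We have $\M(\mathcal{A})=\LL_0$. In discrete time every $f\in\LL_0$ is a sum of nonzero elements of $\mathbb{MA}$, and $\M(\mathbb{MA})=\LL_0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem5} gives the inclusions in $\LL_0$. Conversely let $f\in\LL_0$. By \eqref{order} its zero set $Z$ has no accumulation point. For $z\in Z$ let $m_z$ be an exponent for which \eqref{order} holds. Choose an analytic $A\ge0$ on $\R$ that vanishes exactly on $Z$, to order $2m_z$ at $z$. In discrete time we take $A(\lambda)=\prod_{z\in Z\cap I}(1-\cos(\lambda-z))^{m_z}$. In continuous time we take the square of a real Weierstrass product.

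Put $h=f/A$ outside $Z$ and $h=\infty$ on $Z$. By \eqref{order}, $h$ tends to infinity at the points of $Z$. So $h$ is l.s.c.\ and strictly positive. The functions
$$u_k(\lambda)=\frac k{k+1}\inf_x\big(h(x)+k|x-\lambda|\big)$$
are continuous, satisfy $0<u_k<u_{k+1}$, and converge to $h$. In discrete time they are periodic.

Choose a real analytic $p_k$ with $u_k<p_k<u_{k+1}$. In discrete time, Weierstrass's theorem allows us to take a trigonometric polynomial. In continuous time we use Carleman's theorem \cite{Carleman}: for continuous functions $u$ and $\varepsilon>0$ on $\R$, there is an entire $F$ with $|F-u|<\varepsilon$ on $\R$. We then take the real part of $F$ on $\R$. With $p_0=0$ we obtain
$$f=\sum_{k\ge1}A\,(p_k-p_{k-1}).$$
Each term is analytic, nonzero, nonnegative and at most $f$, hence integrable. In discrete time it belongs to $\mathbb{MA}$.
\end{proof}

\begin{remark}
In discrete time, every l.s.c.\ density that is bounded away from zero is thus a mixture of finite moving averages, however many poles and jumps it has. An example is $1+1_{(-1,1)}$. The closing statement of \cite{DF}, which excludes from $\M(\mathcal{A})$ all nonanalytic piecewise polynomial densities, therefore has to be restricted to those that vanish on an interval.
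\end{remark}

We can now say when a prescribed decay gives nothing beyond finite moving averages.

\begin{theorem}\label{th5}
Suppose that time is discrete and that the rate $w$ satisfies (C). Then $\LL_0\subset\M(\G_w^{\reg})\subset\M(\G_w)$, and the following hold.

(a) $\M(\G_w)=\LL$ if \eqref{nqa} holds, and $\M(\G_w)=\LL_0$ if it fails.

(b) $\M(\G_w^{\reg})=\LL_0$ iff
\begin{equation}\label{sq}
\int_1^\infty\Big(\frac{w(t)}t\Big)^2dt=\infty .
\end{equation}
If this integral is finite, $\M(\G_w^{\reg})$ contains every $f\in\LL$ such that $f(\lambda)\ge\exp(-|\lambda|^{-q})$ a.e.\ on $I$ for some $0<q<1$.
\end{theorem}

\begin{proof}
Nonzero elements of $\mathbb{MA}$ belong to $\G_w^{\reg}$, so the inclusions follow from Theorem \ref{th4}.

(a) The first case is Theorem \ref{th1}. For the second we use the Denjoy--Carleman theorem in Ostrowski's form, see \cite[Ch.~IV]{Koosis}. It says that a nonzero $g$ with $|g^{(k)}|\le M_k$ for all $k$ has no flat zero, provided that
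$$\int_1^\infty\log\Big(\sup_k\frac{t^k}{M_k}\Big)\frac{dt}{t^2}=\infty.$$
For a nonconstant $g\in\G_w$ take $M_k=\|g^{(k)}\|_\infty$. By Lemma \ref{lem2} the logarithm is at least $w(t)/2$ for large $t$, so the integral diverges. Lemma \ref{lem5} concludes.

(b) Suppose that some $g\in\G_w^{\reg}$ has a flat zero $\lambda_0$. We show that \eqref{sq} fails. By Taylor's formula and \eqref{taylor}, there is $t^*\ge1$ such that
$$g(\lambda_0+x)\le e^{tx-w(t)/2}\qquad\text{for all }x>0,\ t\ge t^*.$$
(Finer estimates for the depth of a flat zero are given in \cite{MS}.) The function $L(x)=\log^+(1/g(\lambda_0+x))$ is locally integrable. If $t\ge t^*$ and $w(t)>4xt$, the last inequality gives $tx<L(x)$. So
$$E_x:=\{t\ge t^*: w(t)/t>4x\}\subset[0,L(x)/x].$$
Taking one $x$ with $L(x)<\infty$, we see that $w(t)/t$ is bounded on $[t^*,\infty)$, say by $4B$. Then
$$\int_{t^*}^\infty\Big(\frac{w(t)}t\Big)^2dt=32\int_0^Bx\,|E_x|\,dx\le32\int_0^BL(x)dx<\infty,$$
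where $|E_x|$ is the Lebesgue measure. So under \eqref{sq} no element of $\G_w^{\reg}$ has a flat zero, and Lemma \ref{lem5} gives $\M(\G_w^{\reg})=\LL_0$.

Suppose now that the integral in \eqref{sq} is finite. Put $\tilde w(t)=\sup_{u\ge1}u^{-3/4}w(ut)$. Since $w$ is nondecreasing, for $t>0$ we have
$$\tilde w(t)^2=t^{3/2}\sup_{s\ge t}\frac{w(s)^2}{s^{3/2}}\le\frac32\,t^{3/2}\int_t^\infty\frac{w(x)^2}{x^{5/2}}dx.$$
By Fubini's theorem, $\int_1^\infty\tilde w(t)^2t^{-2}dt\le3\int_1^\infty w(t)^2t^{-2}dt$. The rate $\tilde w$ is at least $w$, and it satisfies (P) with $b=3/4$. It also satisfies (C), because a supremum of convex functions is convex. As $\G_{\tilde w}\subset\G_w$, we may assume that $w$ itself satisfies (P). Then
$$\sum_{n\ge n_0}d_n\le\int_1^\infty\sum_{n:\,t_n<t}n\ \frac{dt}{t^2}\le\int_1^\infty\frac{w(t)^2}{t^2}dt<\infty.$$
Let $f$ be as in the statement. If $\lambda\in I$ and $|\lambda|\ge d_n+n^{-1/q}$, then $f\ge e^{-n}$ a.e.\ on $[\lambda-d_n,\lambda+d_n]$, and so $\nu_f(\lambda)\le n$. The set $\{\lambda\in I:\nu_f(\lambda)>n\}$ thus has measure at most $2(d_n+n^{-1/q})$, which is summable in $n$. By Theorem \ref{th2}, $f\in\M(\G_w^{\reg})$. This applies to $\exp(-|\lambda|^{-q})$, which is not in $\LL_0$.
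\end{proof}

\noindent\textbf{Example 4.} In discrete time, consider regular elementary processes with covariances $O(\exp(-\sqrt{|t|}/\log^\kappa|t|))$. They generate more aggregations than the finite moving averages do iff $\kappa>1/2$.

\begin{remark}
Theorems \ref{th1}, \ref{th2} and \ref{th5} describe both $\M(\G_w)$ and $\M(\G_w^{\reg})$ in discrete time for every $w(t)=t^\alpha\log^\kappa t$, with $\alpha>0$ and $\kappa\in\R$. Some other cases remain open. When \eqref{nqa} fails, we describe $\M(\G_w)$ only in discrete time and under (C). We describe $\M(\G_w^{\reg})$ only under (C), together with either (P) or, in discrete time, condition \eqref{sq}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Carleman} T. Carleman. Sur un th\'eor\`eme de Weierstrass. \emph{Ark. Mat. Astr. Fys.} 20B (1927), 1--5.

\bibitem{Carleson} L. Carleson. Sets of uniqueness for functions regular in the unit circle. \emph{Acta Math.} 87 (1952), 325--345.

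\bibitem{CLP} D. Celov, R. Leipus and A. Philippe. Time series aggregation, disaggregation and long memory. arXiv:math/0702821 (2007).

\bibitem{DF} D. Dacunha-Castelle and L. Ferm\'{\i}n. Disaggregation of long memory processes on $\mathcal{C}^\infty$ class. \emph{Electron. Comm. Probab.} 11 (2006), 35--44. Statements and numbering are quoted from the 2005 preprint, arXiv:math/0509308.

\bibitem{DF2} D. Dacunha-Castelle and L. Ferm\'{\i}n. Aggregation of autoregressive processes and long memory. arXiv:0811.1917 (2008).

\bibitem{Granger} C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics} 14 (1980), 227--238.

\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{Hruscev} S. V. Hru\v{s}\v{c}\"ev. Sets of uniqueness for the Gevrey classes. \emph{Ark. Mat.} 15 (1977), 253--304.

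\bibitem{Ingham} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9 (1934), 29--32.

\bibitem{Koosis} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{LPPS} R. Leipus, A. Philippe, D. Puplinskait\.e and D. Surgailis. Aggregation and long memory: recent developments. arXiv:1306.3301 (2013).

\bibitem{MS} V. Matsaev and M. Sodin. Asymptotics of the Fourier and Laplace transforms in weighted spaces of analytic functions. arXiv:math/0111037 (2001).

\bibitem{RS} H. Rademacher and I. J. Schoenberg. Helly's theorems on convex domains and Tchebycheff's approximation problem. \emph{Canad. J. Math.} 2 (1950), 245--256.

\bibitem{Sodin} S. Sodin. On the number of zeros of functions in analytic quasianalytic classes. arXiv:1902.05016 (2019).

\end{thebibliography}

\end{document}
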